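\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Ap}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Optimal Bandit Sampling for High-dimensional Equivalence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equivalence hypothesis $H_0:\|\bmu-\bmu_0\|_2>d_0$ for an $n$-dimensional mean when a bandit strategy allocates $nT$ scalar measurements among the coordinates. If every coordinate is measured $T$ times, no statistic can certify a margin of smaller order than $n^{1/4}T^{-1/2}$. We prove that, under optimal allocation and standard Gaussian noise, the problem reduces asymptotically to observing one Poisson variable with mean $\sqrt{\pi e/2}\,T\|\bmu-\bmu_0\|_2^2/\log n$. This gives the exact limiting maximin power over all strategies and all tests. An optimal strategy measures a coordinate roughly for as long as its U-statistic stays positive, and every design without feedback needs a factor of order $\log n$ more measurements. For noise with bounded variance, we determine the minimax separation at every margin. We also show that all permutation-invariant convex equivalence regions can be tested simultaneously at the univariate rate $T^{-1/2}$, up to a factor $\log^2n$.
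\end{abstract}
\noindent{\bf Keywords:} High-dimensional equivalence test; Multi-armed bandit; Poisson limit experiment; Sharp minimax power.

\section{Introduction}
\subsection{The equivalence testing problem}
Let $\bmu\in\R^n$ be a population mean and $\bmu_0$ a reference vector. To conclude that the two are practically the same, one fixes a margin $d_0>0$ and tests
\begin{equation}\label{test}
H_0:\|\bmu-\bmu_0\|_2>d_0\quad\text{versus}\quad H_1:\|\bmu-\bmu_0\|_2\le d_0 .
\end{equation}
The basic design question is how many measurements are needed to reject $H_0$ when $\bmu$ is at or near $\bmu_0$. We take $\bmu_0=\boldsymbol0$ throughout.

Chen, Liu and Yao \cite{CLY} study \eqref{test} for $T$ observed vectors of high dimension. Following the univariate strategic test of \cite{CYZ}, they pass terms of the U-statistic of \cite{CQ} through a two-armed bandit process, whose feedback is designed to separate the hypotheses. Their work raises a general question. How much can a bandit strategy gain in high-dimensional equivalence testing, and which strategy is best?

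\subsection{Breakdown of balanced sampling}
A strategy that only processes the data faces a hard limit. Take $T$ Gaussian vectors with identity covariance. If $Td_0^2=o(\sqrt n)$, the uniform mixture over the sphere of radius $d_0$ is asymptotically indistinguishable from $\bmu=\boldsymbol0$ \cite{IS}. Every level-$\alpha$ test then has power at most $\alpha+o(1)$, even when the population matches the reference exactly. Other norms fare worse. The minimax error for $\|\bmu\|_1$ is of order $n/\sqrt{T\log n}$ \cite{CL}; see \cite{KMWB} for the related testing rates.

We therefore let the bandit decide what is measured. Each coordinate is an arm, and a \emph{pull} of arm $i$ measures coordinate $i$ on a new subject. The budget remains $N=nT$ scalar measurements. This model is appropriate when each endpoint requires its own assay or simulation. It concerns the planning of an experiment, and offers no gain once $T$ complete vectors have been collected.

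Sequential design goes back to Chernoff \cite{Ch}, whose asymptotics keep the dimension fixed. In high dimensions, \cite{HCN,Ca} study adaptive detection of sparse nonnegative signals. Castro \cite{Ca} shows that $k$ nonzero entries must have size at least of order $(kT)^{-1/2}$, and nearly attains this when $k$ is known. The null in \eqref{test}, however, contains every sparsity, sign pattern and mixture of magnitudes. Maiti, Xu and Jamieson \cite{MXJ} estimate $\|\bmu\|_2$ at rate $T^{-1/2}$ from noisy inner products with dense unit vectors, and \cite{OV} separates deterministic, randomized and adaptive designs in that model. Such measurements mix all the coordinates and are unavailable here. Budgeted estimation of an entire distribution of means is studied in \cite{RC}.

\subsection{A multi-armed bandit U-statistic for \texorpdfstring{\eqref{test}}{(1)}}
We sample an arm until its U-statistic falls slightly below zero, and count the runs in which this fails to happen. The main results are as follows.
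\begin{enumerate}[(i)]
\item \emph{A Poisson limit experiment.} The count is asymptotically Poisson with mean $\sqrt{\pi e/2}\,T\|\bmu\|_2^2/\log n$. Under least favourable priors, the data of any other strategy can be simulated from one such Poisson variable.
\item \emph{Exact optimal power.} This determines the limiting maximin power over all strategies and tests. In particular, for a fixed margin, level $\alpha$ and power $\beta\in(\alpha,1)$ at $\bmu=\boldsymbol0$, the smallest sufficient budget satisfies
\begin{equation}\label{size}
N\sim\sqrt{\frac{2}{\pi e}}\;\frac{n\log n}{d_0^2}\,\log\frac{\beta}{\alpha},\qquad n\to\infty .
\end{equation}
Balanced sampling needs order $n^{3/2}/d_0^2$. The best design without feedback needs order $n\log^2n/d_0^2$.
\item \emph{General margins and regions.} Assuming only bounded variances, we find the minimax separation for every $d_0$. A single design also estimates all permutation-invariant convex $1$-Lipschitz functions of $\bmu$ with error $O(T^{-1/2}\log^2n)$.
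\end{enumerate}

Several tools come from earlier work. Our stopping boundary is obtained by the method of images, with the reverse-martingale argument of \cite{Le}. The critical role of the boundary $\sqrt t$ is classical \cite{Br,Sh}, and Lemma \ref{occ} uses self-similar special functions in the manner of \cite{Da}. Inspecting fewer items at higher precision is the idea behind Levin's work investment strategy (see \cite{Go}), precision sampling \cite{AKO} and multilevel Monte Carlo \cite{Gi,RG}. The upper bounds in \S\ref{general} build on this idea, and on sequential screening as in \cite{LV}. To our knowledge, the Poisson limit and the optimality results above are new.

Section \ref{euclid} treats the Euclidean test at the smallest margins, and \S\ref{general} treats general margins and regions. Proofs are in the appendices. We use the following notation.
\begin{enumerate}
\item $\phi$ is the standard normal density, $\Poi(\theta)$ is a Poisson variable with mean $\theta$ or its law, and $\TV$ is total variation distance.
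\item $c,C$ are positive constants that may change from line to line, and $x_+=\max(x,0)$.
\item We write
\[
c_*=\frac1{2\phi(1)}=\sqrt{\frac{\pi e}{2}},\qquad \vartheta(d)=\frac{c_*Td^2}{\log n}.
\]
\end{enumerate}

\section{Euclidean case}\label{euclid}
A \emph{design} makes at most $N=nT$ pulls, where $n\ge3$ and $T\ge2$ are integers. It chooses each arm as a function of the earlier observations and an independent random seed. It is \emph{preassigned} if the choices depend on the seed alone. We construct our statistic in \S\ref{stat}, explain it in \S\ref{why}, and give its limit and its power in \S\ref{limit} and \S\ref{power}.

\subsection{Test statistic}\label{stat}
\begin{Ap}\label{gauss}
All pulls are independent, and those of arm $i$ have law $\mathcal N(\mu_i,1)$.
\end{Ap}
Correlations between the coordinates of a subject are unrestricted, since each subject is measured once.

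Join the partial sums of fresh pulls of arm $i$ by independent Brownian bridges. This gives a Brownian motion $X_t$ with drift $\mu_i$, whose path up to time $t$ costs $\lceil t\rceil$ pulls. For $a>0$, define
\begin{equation}\label{tau}
\tau_a=\inf\Big\{t>a:\ X_t^2\le\frac{t(t-a)}{a}\log\frac{t}{t-a}\Big\}.
\end{equation}
Put $\omega=\min(T,\log n)$ and
\[
m=\lceil\sqrt\omega\,\rceil,\qquad\epsilon=\omega^{-1/4},\qquad a=\frac{(1-\epsilon)T}{\phi(1)\,m\log n},\qquad L=\frac{N}{\sqrt{\log n}} .
\]
A \emph{run} observes a fresh path until time $\min(\tau_a,L)$. Perform $m$ runs on each arm, and let
\[
K=\#\{\text{runs with }\tau_a>L\}.
\]
If the budget is exhausted before all runs are complete, set $K=\infty$. Small values of $K$ are evidence of equivalence. Neither the design nor the statistic depends on $d_0$ or $\alpha$.

\subsection{Rationale of the test statistic}\label{why}
The process $U_t=X_t^2-t$ has mean $t^2\mu_i^2$. It is the known-variance form of the U-statistic of \cite{CQ} for one coordinate. The boundary in \eqref{tau} lies between $t-a$ and $t$, so a run continues while $U_t>0$ and has stopped by the time $U_t$ reaches $-a$. The precise boundary gives an exact identity.

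\begin{pro}\label{exact}
Let $X$ be a Brownian motion with drift $h\in\R$. Then
\[
\PP(\tau_a<\infty)=e^{-ah^2/2},\qquad \PP(t<\tau_a<\infty)\le\frac{\phi(1)\,a}{t-a}\quad(t>a).
\]
\end{pro}
Thus one uncapped run on each arm ends everywhere with probability $\exp(-a\|\bmu\|_2^2/2)$, whatever the dimension and the direction of $\bmu$.

The tail $1/t$ spends equal effort on each dyadic time scale. Heuristically, this is what the null hypothesis demands. To rule out $k$ coordinates of size $d_0/\sqrt k$, one must inspect about $n/k$ arms with $k/d_0^2$ pulls each. This costs about $n/d_0^2$ for each of order $\log n$ dyadic values of $k$. The lower bound must control how far a strategy can share pulls between these scales.

\subsection{Asymptotic distribution and limit experiment}\label{limit}
\begin{thm}\label{main}
Under Assumption \ref{gauss}, let $n,T\to\infty$ at any relative rate, and fix $A<\infty$.
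\begin{enumerate}[(a)]
\item Uniformly over $\bmu$ with $\vartheta(\|\bmu\|_2)\le A$,
\[
\TV\big(\text{law of }K,\ \Poi(\vartheta(\|\bmu\|_2))\big)\to0 .
\]
\item There are priors $\Pi^\theta$ on $\R^n$, $0\le\theta\le A$, with $\Pi^0$ the point mass at $\boldsymbol0$, such that $\vartheta(\|\bmu\|_2)\to\theta$ in $\Pi^\theta$-probability and the following holds. For every sequence of designs there are Markov kernels $\mathcal R$, not depending on $\theta$, with
\[
\sup_{0\le\theta\le A}\TV\big(\text{law of the data under }\Pi^\theta,\ \mathcal R\Poi(\theta)\big)\to0 .
\]
\end{enumerate}
\end{thm}

\subsection{Size and power}\label{power}
Fix $\alpha\in(0,1)$. For $0\le d_1<d_0$, define the maximin power
\[
\beta^*(d_0,d_1)=\sup\ \inf_{\|\bmu\|_2\le d_1}\E_{\bmu}\psi .
\]
The supremum is over all designs and all tests $\psi$ of level $\alpha$ for \eqref{test}. For $0\le\theta_1<\theta_0$, let
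\[
\beta_\alpha(\theta_0,\theta_1)=\max\{\E g(\Poi(\theta_1)):\ 0\le g\le1,\ \E g(\Poi(\theta_0))\le\alpha\}.
\]
By the Neyman--Pearson lemma, the maximum is attained by a nonincreasing function $g_*$. Set $g_*(\infty)=0$.

\begin{thm}\label{envelope}
Under Assumption \ref{gauss}, let $n,T\to\infty$ with $\vartheta(d_0)\to\theta_0$ and $\vartheta(d_1)\to\theta_1$, where $0\le\theta_1<\theta_0<\infty$. Then
\[
\beta^*(d_0,d_1)\to\beta_\alpha(\theta_0,\theta_1).
\]
The test $g_*(K)$ has size at most $\alpha+o(1)$ and attains this limit. In particular,
\[
\beta^*(d_0,0)\to\min\{1,\alpha e^{\theta_0}\}.
\]
\end{thm}
Solving $\alpha e^{\theta_0}=\beta$ gives \eqref{size}. Feedback is necessary even to reach the order in \eqref{size}.

\begin{pro}\label{pre}
Under Assumption \ref{gauss}, let $n\to\infty$. If $Td_0^2=o(\log^2n)$, every level-$\alpha$ test based on a preassigned design has power at most $\alpha+o(1)$ at $\bmu=\boldsymbol0$. Conversely, for each $\beta<1$, a preassigned design attains power $\beta$ there if $\min(T,Td_0^2)\ge C_{\alpha,\beta}\log^2n$.
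\end{pro}

\begin{remark}
\begin{enumerate}
\item Proposition \ref{exact} gives $\PP_{\bmu}(K=0)\le e^{-(1-\epsilon)\vartheta(\|\bmu\|_2)}$. Rejecting on $\{K=0\}$ with probability $\min\{1,\alpha e^{(1-\epsilon)\vartheta(d_0)}\}$ therefore has level $\alpha$ in finite samples. The power formula is asymptotic, and our error bounds for it decrease slowly.
\item In the two-sample problem, let a pull measure one subject from each population and return the difference divided by $\sqrt2$. All results then apply with $\bmu=(\bmu_1-\bmu_2)/\sqrt2$, optimality being among such paired designs.
\end{enumerate}
\end{remark}

\section{General margins and general regions}\label{general}
The sharp constant uses Gaussian noise. The rates in this section need only the following condition.
\begin{Ap}\label{var}
All pulls are independent. Those of arm $i$ are identically distributed with mean $\mu_i$ and variance at most $1$.
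\end{Ap}

\begin{thm}\label{gap}
Fix $0<\alpha<\beta<1$. There are constants $c,C$, depending only on $\alpha,\beta$, such that the following holds for $T\ge C\log n$ and $0\le d_1<d_0$. Put
\[
\delta_*=\sqrt{\frac1T\log\Big(e+\frac{n}{1+Td_0^2}\Big)} .
\]
\begin{enumerate}[(a)]
\item If $d_0-d_1\ge C\delta_*$, there are a design and a test of \eqref{test} with level $\alpha$ and power at least $\beta$ on $\|\bmu\|_2\le d_1$, for all noise laws satisfying Assumption \ref{var}.
\item If $d_0-d_1\le c\delta_*$, there are none, even under Assumption \ref{gauss}.
\end{enumerate}
\end{thm}
So the separation decreases from $\sqrt{\log n/T}$ at the smallest margins to $T^{-1/2}$ when $n=O(Td_0^2)$. The latter range includes fixed margins in the proportional regime of \cite{CLY}.

Now let $\mathcal F$ be the class of convex functions $f:\R^n\to\R$ that are invariant under permutations of the coordinates and $1$-Lipschitz for $\|\cdot\|_2$.

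\begin{thm}\label{sym}
There is an absolute constant $C$ with the following property. If $T\ge C\log^3n$, there are a preassigned design and an estimator $\hat\bmu$ such that, under Assumption \ref{var}, with probability at least $1-1/n$,
\[
\sup_{f\in\mathcal F}|f(\hat\bmu)-f(\bmu)|\le\delta:=\frac{C\log^2n}{\sqrt T}.
\]
\end{thm}

\begin{remark}
Let $\mathcal K\ne\R^n$ be a nonempty permutation-invariant convex set. Its signed distance function $f$, negative inside, belongs to $\mathcal F$. Reject $H_0:\bmu\notin\mathcal K$ when $f(\hat\bmu)<-\delta$. On the event of the theorem, and for all such $\mathcal K$ at once, this test makes no false rejection and rejects whenever $\bmu$ is more than $2\delta$ inside $\mathcal K$.

For example, $f=\|\cdot\|_1/\sqrt n$ gives error $O(\sqrt{n/T}\log^2n)$ for $\|\bmu\|_1$, against order $n/\sqrt{T\log n}$ under balanced sampling. By Theorem \ref{envelope}, the factor $\log^2n$ cannot be replaced by $o(\sqrt{\log n})$. We have not determined its optimal exponent.
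\end{remark}

\appendix
\section{Auxiliary lemmas}
We prove Proposition \ref{exact} in \S\ref{A1}. The lower bounds rest on \S\ref{A2} and \S\ref{A3}, and the upper bounds of \S\ref{general} on \S\ref{A4} and \S\ref{A5}.

\subsection{Proof of Proposition \ref{exact}}\label{A1}
Let $p_t$ be the $\mathcal N(0,t)$ density. For $t>a$, put
\[
R_t=\frac{p_{t-a}(X_t)}{p_t(X_t)}=\sqrt{\frac t{t-a}}\exp\Big\{-\frac{aX_t^2}{2t(t-a)}\Big\}.
\]
Then $\tau_a$ is the first time at which $R_t\ge1$. For $a<s<t$ and any drift, the conditional density of $X_s$ given $(X_u)_{u\ge t}$ is $p_s(y)p_{t-s}(X_t-y)/p_t(X_t)$. Hence $\E[R_s\mid (X_u)_{u\ge t}]=R_t$.

Given $X_t$, the process $R$ run backwards from $t$ is therefore a continuous nonnegative martingale. It tends to $0$ as $s\downarrow a$, because $X_a\ne0$ almost surely. By optional stopping, it visits $[1,\infty)$ with probability $\min(1,R_t)$. Thus
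\[
\PP(\tau_a\le t)=\E\min(1,R_t).
\]
As $t\to\infty$ we have $X_t/t\to h$ and $R_t\to e^{-ah^2/2}$, which proves the first claim.

Note that $\partial_sp_s(x)=(x^2/s-1)p_s(x)/(2s)$ and $\int_1^\infty(z^2-1)\phi(z)\,dz=\phi(1)$. With zero drift,
\[
\PP_0(\tau_a>t)=\int(p_t-p_{t-a})_+\,dx\le\int_{t-a}^t\frac{\phi(1)}s\,ds\le\frac{\phi(1)a}{t-a}.
\]
With drift $h$, Girsanov's formula and symmetry give
\[
\PP_h(t<\tau_a<\infty)=\E_0\big[\cosh(hX_{\tau_a})e^{-h^2\tau_a/2};\ t<\tau_a<\infty\big].
\]
The integrand is at most $1$, since $X_{\tau_a}^2\le\tau_a$ and $\cosh y\le e^{y^2/2}$. \qed

\subsection{An occupation inequality}\label{A2}
The next lemma limits how long a stopping rule can keep a driftless arm looking significant. It supplies the constant in the lower bound.

\begin{lem}\label{occ}
Let $B$ be a standard Brownian motion in some filtration, $Z_t=B_t/\sqrt t$, and $\sigma$ a bounded stopping time. Let $\rho(z)=\cosh(cz)$ with $c>0$.
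\begin{enumerate}[(a)]
\item $\E[\sigma\rho(Z_\sigma)]+\E\int_0^\sigma\rho(Z_t)\,dt\le C_c\,\E\sigma$.
\item There is a function $v$, depending only on $c$ and with $v'$ of at most exponential growth, such that almost surely
\[
\int_0^\sigma\rho(Z_t)\,dt\le\bar\rho\,\sigma+\int_0^\sigma\sqrt t\,v'(Z_t)\,dB_t,
\qquad
\bar\rho=\frac1{\phi(1)}\int_1^\infty\rho(z)(z^2-1)\phi(z)\,dz .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $\cA w=w-\frac z2w'+\frac12w''$. Let $w$ be $C^1$ and piecewise $C^2$, with $w,w',w''$ of at most exponential growth. It\^o's formula gives
\begin{equation}\label{ito}
\sigma w(Z_\sigma)=\int_0^\sigma\cA w(Z_t)\,dt+\int_0^\sigma\sqrt t\,w'(Z_t)\,dB_t .
\end{equation}
Time $0$ causes no difficulty and the stochastic integral is square integrable, because every $Z_t$ is standard normal. Since
\[
\cA\rho=(1+c^2/2)\cosh(cz)-(cz/2)\sinh(cz)\le C_c-\rho,
\]
taking expectations proves (a).

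For (b), let $g(z)=z^2-1$ and $F(z)=\int_1^zg\phi\,(\bar\rho-\rho)$ for $z\ge1$. The number $\bar\rho$ is the average of $\rho$ under the probability density $g\phi/\phi(1)$ on $[1,\infty)$. Hence $F(1)=F(\infty)=0$. Since $\rho$ increases, $F'$ changes sign once, from positive to negative, so $F\ge0$. Define an even function $v\ge0$ by $v=0$ on $[-1,1]$ and
\[
v=gu,\qquad u(z)=\int_1^z\frac{2F}{g^2\phi}\qquad(z>1).
\]
Near $1$ we have $F=O((z-1)^2)$, so $u'$ is bounded and $v$ is $C^1$. At infinity, $F(z)\le\int_z^\infty g\phi\rho\le Ce^{c'z}\phi(z)$ for some $c'$, which gives the growth condition. Since $\cA g=0$,
\[
\cA v=\frac{(g^2\phi\,u')'}{2g\phi}=\bar\rho-\rho\qquad(z>1).
\]
For $|z|<1$ we have $\cA v=0\le\bar\rho-\rho$. Now apply \eqref{ito} with $w=v$ and use $v\ge0$.
\end{proof}

In the lower bounds we represent the arms by independent Brownian motions with drift. The $k$th pull of an arm reveals its path on $[k-1,k]$. The total number $N_i$ of pulls of arm $i$ is a stopping time for that arm, once the other arms and the seed are put in the initial $\sigma$-field. Martingales attached to different arms are orthogonal, because their increments occur at different pulls.

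\subsection{Multiscale priors}\label{A3}
For $\Lambda\ge1$, define
\[
\nu(dh)=\frac{dh}{2\Lambda|h|^3}\quad\text{on}\quad T^{-1/2}e^{-\Lambda}\le|h|\le T^{-1/2}.
\]
Then $\int h^2d\nu=1$ and $\int h^4d\nu\le1/(2\Lambda T)$. The total mass satisfies $|\nu|\le Te^{2\Lambda}$. For $q\ge0$ with $qTe^{2\Lambda}\le1/2$, let $\Pi_q$ be the prior with independent coordinates of law $(1-q|\nu|)\delta_0+q\nu$. Under $\Pi_q$, the variable $T\|\bmu\|_2^2$ has mean $Nq$ and variance at most $Nq/(2\Lambda)$. Therefore
\begin{equation}\label{conc}
\E\big(\sqrt T\|\bmu\|_2-\sqrt{Nq}\big)^2\le\frac1{2\Lambda}.
\end{equation}

Fix $M\ge1$ and put $t_*=MTe^{2\Lambda}$. For a standard Brownian motion $B$, let $\cE_h(t)=\exp(hB_t-h^2t/2)$ and
\[
H(t)=\int\big(\cE_h(t)1_{\{h^2t<M\}}-1\big)\,\nu(dh),\qquad
\Gamma(t)=\int_{h^2t\ge M}\cE_h(M/h^2)\,\nu(dh).
\]
\begin{lem}\label{prior}
We have
\begin{equation}\label{Gamma}
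\Gamma(t)=\frac{e^{-M/2}}{2M\Lambda}\int_0^t\cosh(\sqrt MZ_s)\,1_{\{MT\le s\le t_*\}}\,ds .
\end{equation}
The process $H+\Gamma$ is a martingale started at $0$. For every bounded stopping time $\sigma$,
\[
\E\Gamma(\sigma)\le\frac{C_M}\Lambda\E\sigma,\qquad
\E[H(\sigma)^2]+\E[(H+\Gamma)(\sigma)^2]\le C_M\,t_*\E\sigma .
\]
\end{lem}
\begin{proof}
The substitution $s=M/h^2$ turns $|h|^{-3}dh$ into $ds/(2M)$. Summing over the two signs of $h$ gives \eqref{Gamma}. Next,
\[
(H+\Gamma)(t)=\int\big(\cE_h(t\wedge M/h^2)-1\big)\nu(dh)=\int_0^tf_s\,dB_s,
\]
where, by symmetry of $\nu$,
\[
f_s=\int_{h^2s<M}h\sinh(hB_s)e^{-h^2s/2}\,\nu(dh).
\]
Since $\int h^2d\nu=1$, we have $|f_s|\le\sqrt s\,|Z_s|\cosh(\sqrt MZ_s)1_{\{s\le t_*\}}$. Also, for $y\ge0$,
\[
\big|\cosh(yz)e^{-y^2/2}1_{\{y^2<M\}}-1\big|\le y^2\big(1+z^2\cosh(\sqrt Mz)\big).
\]
Taking $y=|h|\sqrt t$ gives $|H(t)|\le t(1+Z_t^2\cosh(\sqrt MZ_t))$. For $t\ge t_*$ we have $|H(t)|=|\nu|\le t_*$. Thus, with constants depending on $M$,
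\[
f_t^2\le Ct_*\cosh(cZ_t),\qquad H(t)^2\le Ct_*\,t\cosh(cZ_t).
\]
The three bounds follow from Lemma \ref{occ}(a).
\end{proof}

\subsection{An unbiased estimator of the squared norm}\label{A4}
\begin{lem}\label{unb}
Under Assumption \ref{var}, let $J,s_0\ge1$ be integers. There is a sequential procedure, using at most $CnJs_0$ pulls in expectation, whose output $\hat Q$ satisfies
\[
\E\hat Q=\|\bmu\|_2^2,\qquad\Var\hat Q\le C\Big(\frac{\|\bmu\|_2^2}{s_0}+\frac{n4^{-J}}{s_0^2}\Big).
\]
A preassigned procedure achieves the same with at most $CnJ^2s_0$ pulls in expectation.
\end{lem}
\begin{proof}
We treat the arms independently and add the estimates, so consider one arm with mean $\mu$. Put $s_j=4^js_0$ and $h_j=s_j^{-1/2}$.

\emph{Screening.} A level-$j$ vote averages $s_j$ fresh pulls. It equals $+1$ if the average exceeds $4h_j$ in absolute value, and $-1$ otherwise. Let $p$ be the probability of $+1$. By Chebyshev's inequality, $p\le1/9$ if $|\mu|\le h_j$, and $1-p\le4h_j^2/\mu^2$ if $|\mu|\ge8h_j$.

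The level-$j$ screen runs a walk from $1$ with these votes as steps. It flags the arm on reaching $J+1$ and fails on reaching $0$. The gambler's ruin formulas give
\begin{equation}\label{screen}
\PP(\text{flag})\le4^{-J}\ \text{ if }|\mu|\le h_j,\qquad
\PP(\text{fail})\le8h_j^2/\mu^2\ \text{ if }|\mu|\ge8h_j .
\end{equation}
The expected number of votes is at most $9/7$ if $|\mu|\le h_j$. For any $p\in(0,1)$, with $r=(1-p)/p$, it equals
\[
\frac1p\,\frac{\sum_{k=0}^J\sum_{0\le l<k}r^l}{\sum_{l=0}^Jr^l}\le\frac{J+1}{\max(p,1-p)}\le2(J+1).
\]
The final bound is trivial for $p\in\{0,1\}$.

\emph{The estimator.} Consider independent screens at levels $0,\dots,J-1$. Let $F$ be the first level that flags, with $F=J$ if none does. Draw an independent depth $D$ with $\PP(D\ge j)=4^{-j}$. Only the screens up to level $\min(F,D)$ are carried out. If $F\le D$, output $4^FYY'$, where $Y,Y'$ are independent averages of $s_F$ fresh pulls. Otherwise output $0$. Given $F=j$, the output has mean $\mu^2$ and variance at most
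\[
V_j=4^j(\mu^2+h_j^2)^2-\mu^4 .
\]

\emph{Variance and cost.} Let $j_*$ be the first $j\ge0$ with $h_j<|\mu|$, with $j_*=\infty$ if $\mu=0$. For $j<j_*$ we have $V_j\le4^{1-j}h_0^4$. By \eqref{screen}, these levels contribute at most $C4^{-J}h_0^4$ to $\E V_F$, including $j=J$ if $J<j_*$.

For $\max(j_*,1)\le j\le J$, the event $F\ge j$ requires all earlier screens to fail. By \eqref{screen}, level $j-1$ fails with probability at most $64h_{j-1}^2/\mu^2$; this bound is trivial when $|\mu|<8h_{j-1}$. Each level from $j_*+3$ to $j-2$ fails with probability at most $1/8$. Hence
\begin{equation}\label{tailF}
\PP(F\ge j)\le C2^{-(j-j_*)}h_j^2/\mu^2\le C2^{-(j-j_*)} .
\end{equation}
Here $V_j\le4^{j+1}\mu^4$, so these levels contribute at most $C\mu^2h_0^2$. If $j_*=0$, then also $V_0\le3\mu^2h_0^2$. This proves the variance bound.

Since $\PP(D\ge j)s_j=s_0$, each level $j<j_*$ has expected cost at most $2s_0$. By \eqref{tailF}, the other levels cost at most $CJs_0$ in total. The final averages cost $2s_0$ in expectation.

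For the preassigned version, screen by the majority of $CJ$ votes. Take all votes and both averages at every level $j\le\min(D,J)$. Then \eqref{screen} still holds, by Hoeffding's and Markov's inequalities, and the expected cost is at most $CJ^2s_0$.
\end{proof}

\subsection{Comparison of ordered sums}\label{A5}
For $x\in\R^n$, write $W_x(u)=\sum_i(x_i-u)_+$ and $k_x(u)=\#\{i:x_i>u\}$. Let $S_k(x)$ be the sum of the $k$ largest coordinates.

\begin{lem}\label{order}
Let $\eta>0$. Suppose that
\[
|W_x(u)-W_y(u)|\le\eta\big(\sqrt{k_x(u)}+\sqrt{k_y(u)}\big)\quad\text{for all }u,
\]
and that the same holds for $-x,-y$. Then $|f(x)-f(y)|\le24\eta\sqrt{1+\log n}$ for all $f\in\mathcal F$.
\end{lem}
\begin{proof}
Fix $k$, and let $u_0$ be the $k$th largest coordinate of $y$. Then $S_k(y)=ku_0+W_y(u_0)$, and $k_y(u)\le k$ for $u\ge u_0$. The function $\Delta=W_x-W_y$ has derivative $k_y-k_x$ almost everywhere. For $l\ge1$, consider the interval
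\[
I_l=\{u\ge u_0:\ 4^lk\le k_x(u)<4^{l+1}k\}.
\]
On $I_l$ we have $|\Delta|\le3\cdot2^l\eta\sqrt k$ and $-\Delta'\ge\frac34\,4^lk$. So $I_l$ has length at most $8\cdot2^{-l}\eta/\sqrt k$. Summing over $l$ shows that $k_x(u)<4k$ at $u=u_0+9\eta/\sqrt k$. At this point,
\[
S_k(x)\le ku+W_x(u)\le ku+W_y(u_0)+3\eta\sqrt k=S_k(y)+12\eta\sqrt k .
\]
Likewise $S_k(-x)\le S_k(-y)+12\eta\sqrt k$.

Let $w$ be a subgradient of $f$ at $x$, so that $\|w\|_2\le1$. Write $\downarrow$ for decreasing rearrangement. Permutation invariance and the rearrangement inequality give
\[
f(x)-f(y)\le\langle w^\downarrow,x^\downarrow-y^\downarrow\rangle .
\]
By summation by parts, the positive part of $w^\downarrow$ contributes at most
\[
12\eta\sum_k(w_k^\downarrow)_+\big(\sqrt k-\sqrt{k-1}\big)\le12\eta\sqrt{1+\log n}.
\]
The negative part is bounded in the same way, using $-x,-y$. Finally, exchange $x$ and $y$.
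\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{envelope}}
\subsection{Theorem \ref{main}(a): the law of \texorpdfstring{$K$}{K}}
Attach an infinite path to each of the $nm$ runs, and let $K^\circ$ count those with $\tau_a=\infty$. Always $K\ge K^\circ$. By Proposition \ref{exact}, $K^\circ$ is a sum of independent variables distributed as $\min(1,\Poi(a\mu_i^2/2))$, with $m$ copies for each $i$. Since $ma\|\bmu\|_2^2/2=(1-\epsilon)\vartheta(\|\bmu\|_2)\le A$,
\begin{equation}\label{Kcirc}
\TV\big(\text{law of }K^\circ,\Poi(\vartheta(\|\bmu\|_2))\big)\le A^2/m+A\epsilon\to0 .
\end{equation}
It remains to prove that $\PP(K\ne K^\circ)\to0$ uniformly.

The expected number of runs with $L<\tau_a<\infty$ is at most $nm\,\phi(1)a/(L-a)=O(1/\sqrt{\log n})$. To control the budget, let $\xi=\min(\tau_a,L)1_{\{\tau_a<\infty\}}$ for each run. Proposition \ref{exact} gives
\[
\E\xi\le2a+\phi(1)a\log(L/a),\qquad\E\xi^2\le CaL .
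\]
Also $\log(L/a)=\log n+O(\log\log n)$. Summing over the runs,
\[
\E\sum\xi\le(1-\epsilon)N+O\Big(\frac{N\log\log n}{\log n}\Big),\qquad
\Var\sum\xi=O\Big(\frac{N^2}{\log^{3/2}n}\Big).
\]
The number of pulls required is at most $\sum\xi+LK^\circ+nm$. Here $\E[LK^\circ]\le AN/\sqrt{\log n}$ and $nm\le2N/\sqrt T$. All error terms are $o(\epsilon N)$ in probability, so the budget suffices with probability tending to $1$. \qed

\subsection{Theorem \ref{main}(b): simulation of an arbitrary design}
Use the priors of \S\ref{A3} with
\[
e^{2\Lambda}=\frac n{\log^4n},\qquad q=\frac{\theta\log n}{c_*N},\qquad\Pi^\theta=\Pi_q .
\]
Then $qTe^{2\Lambda}\to0$ and $2\Lambda\sim\log n$, and \eqref{conc} gives $\vartheta(\|\bmu\|_2)\to\theta$ in probability. Fix $M\ge1$, so that $t_*=MN/\log^4n$. All estimates below are uniform in the design and in $\theta\le A$.

\medskip\noindent{\bf Step 1: enlarging the data.}
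Reveal $\mu_i$ when arm $i$ has been observed for time $e_i=M/\mu_i^2$, and call the arm \emph{exposed} from then on. The design may ignore this information. Let $\PP_q$ be the law of the enlarged data under $\Pi_q$.

Define a second law $\QQ_q$ by applying the same design to independent arms of the following kind. An arm follows a driftless Brownian motion until a time $e_i$ with hazard $q\,d\Gamma_i(t)$. It is then exposed, with a value $h\in\{\pm\sqrt{M/e_i}\}$ chosen with probability proportional to $\cE_h(e_i)$. Afterwards it has drift $h$.

Compare the two laws for one arm observed up to time $t$. On $\{e_i>t\}$, the path has density $1+qH_i(t)$ with respect to Wiener measure under $\PP_q$, and density $e^{-q\Gamma_i(t)}$ under $\QQ_q$. On $\{e_i\le t\}$, the revealed value and the path up to $e_i$ have weight $q\,\cE_h(e_i)\nu(dh)$ under $\PP_q$. Under $\QQ_q$ they have the same weight multiplied by $e^{-q\Gamma_i(e_i)}$. After $e_i$ the dynamics agree. The factors describing the design cancel, so with $\sigma_i=N_i\wedge e_i$,
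\begin{equation}\label{LR}
\frac{d\PP_q}{d\QQ_q}=\exp\Big\{q\sum_i\Gamma_i(\sigma_i)\Big\}\prod_{i\text{ unexposed}}\big(1+qH_i(\sigma_i)\big).
\end{equation}

\medskip\noindent{\bf Step 2: the two laws merge.}
Under $\QQ_q$, arm $i$ is a driftless Brownian motion up to the stopping time $\sigma_i$, and $\sum_i\sigma_i\le N$. Write $H_i,\Gamma_i$ for the values at $\sigma_i$. Lemma \ref{prior} and orthogonality give
\[
\E\Big[\Big(q\sum_i(H_i+\Gamma_i)\Big)^2\Big]+\E\sum_i(qH_i)^2\le C_Mq^2t_*N=O(\log^{-2}n).
\]
The expected number of exposed arms is $q\E\sum_i\Gamma_i\le C_MqN/\Lambda=O(1)$. The logarithm of \eqref{LR} equals
\[
q\sum_i(H_i+\Gamma_i)-\sum_{\text{exposed}}qH_i+\sum_{\text{unexposed}}\big\{\log(1+qH_i)-qH_i\big\}.
\]
Each of the three terms tends to $0$ in $\QQ_q$-probability. For the second, use the Cauchy--Schwarz inequality. For the third, use $qH_i\ge-q|\nu|\ge-1/2$ and $|\log(1+x)-x|\le x^2$ for $x\ge-1/2$. Hence
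\[
\TV(\PP_q,\QQ_q)=\E_{\QQ_q}(1-d\PP_q/d\QQ_q)_+\to0 .
\]

\medskip\noindent{\bf Step 3: bounding the total hazard.}
Apply Lemma \ref{occ}(b) with $c=\sqrt M$ at the times $\sigma_i\wedge t_*$. For a standard normal variable $Z$,
\[
\frac{e^{-M/2}}{2M}\,\bar\rho=\frac{\E\big((Z+\sqrt M)^2-1\big)_+}{4M\phi(1)}\le\frac{c_*}2\Big(1+\frac1M\Big).
\]
By Lemma \ref{occ}(a) and orthogonality, the sum of the stochastic integrals in that lemma has second moment at most $C_Mt_*N=o(N^2)$. So \eqref{Gamma} yields
\begin{equation}\label{clock}
\QQ_q\Big(\sum_i\Gamma_i\le b\Big)\to1,\qquad b=\frac{c_*N}{2\Lambda}\Big(1+\frac2M\Big).
\end{equation}

\medskip\noindent{\bf Step 4: the kernel.}
Follow the arms in the order in which the design observes them. Let a clock advance by $d\Gamma_i$ whenever an unexposed arm $i$ is being observed. Under $\QQ_q$, exposures occur at constant rate $q$ on this clock. We can therefore generate $\QQ_q$ from a rate-$q$ Poisson process on $[0,\infty)$, by exposing the current arm whenever the clock meets one of its points. No other part of this construction involves $q$.

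By \eqref{clock}, only the points in $[0,b]$ are needed, except on an event of vanishing probability. These points can be generated from their number, which is $\Poi(qb)$, by uniform placement. Run this simulation, return an arbitrary output if the clock exceeds $b$, and discard the enlargement. This defines a kernel $\mathcal R$ that does not depend on $\theta$. Finally,
\[
\TV(\Poi(qb),\Poi(\theta))\le|qb-\theta|\le2A/M+o(1).
\]
The total error is at most $2A/M+o(1)$ for each fixed $M$. Let $M\to\infty$ sufficiently slowly. \qed

\subsection{Proof of Theorem \ref{envelope}}
We have $g_*(K)\le g_*(K^\circ)$, and $K^\circ$ increases stochastically when $\bmu$ is multiplied by a factor larger than $1$. So \eqref{Kcirc}, applied on the sphere $\|\bmu\|_2=d_0$, bounds the size by $\alpha+o(1)$. By Theorem \ref{main}(a) and monotonicity of $g_*$, the power on $\|\bmu\|_2\le d_1$ is at least $\beta_\alpha(\theta_0,\theta_1)-o(1)$. Multiplying the test by a factor $1-o(1)$ makes its level $\alpha$.

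Conversely, take any designs and level-$\alpha$ tests $\psi$, and fix $\eta>0$. Put $\theta_0'=\theta_0+\eta$ and $\theta_1'=(\theta_1-\eta)_+$. The priors $\Pi^{\theta_0'}$ and $\Pi^{\theta_1'}$ give probability tending to $1$ to $\{\|\bmu\|_2>d_0\}$ and $\{\|\bmu\|_2\le d_1\}$, respectively. Composing $\psi$ with the kernel of Theorem \ref{main}(b) gives a test $g$ with
\[
\E g(\Poi(\theta_0'))\le\alpha+o(1),\qquad
\E g(\Poi(\theta_1'))\ge\inf_{\|\bmu\|_2\le d_1}\E_{\bmu}\psi-o(1).
\]
Changing a Poisson mean by at most $\eta$ changes these expectations by at most $\eta$. Rescaling $g$ to level $\alpha$ under $\Poi(\theta_0)$ therefore gives
\[
\limsup\beta^*(d_0,d_1)\le(1+\eta/\alpha)\beta_\alpha(\theta_0,\theta_1)+\eta .
\]
Let $\eta\downarrow0$. When $\theta_1=0$, the optimal test puts all its weight at $0$, so its power is $\min\{1,\alpha e^{\theta_0}\}$. \qed

\section{Proofs of Proposition \ref{pre} and Theorem \ref{gap}}
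\subsection{Proof of Proposition \ref{pre}}
Use $\Pi_q$ with $\Lambda=M=\frac14\log n$ and $\sqrt{Nq}=\sqrt Td_0+1$. Then $Nq=o(\log^2n)$, and \eqref{conc} gives $\Pi_q(H_0)\to1$. Condition on the seed, so that the $N_i$ are fixed. Since $\nu(h^2\ge M/t)\le t/(2\Lambda M)$, the expected number of arms with $\mu_i^2N_i\ge M$ is at most $Nq/(2\Lambda M)\to0$. Replacing these coordinates by zero thus changes the law of the data by $o(1)$.

After the replacement the arms remain independent. Relative to zero drift, arm $i$ has chi-square divergence
\[
q^2\iint_{h^2N_i<M,\ h'^2N_i<M}\big(\cosh(hh'N_i)-1\big)\,\nu(dh)\nu(dh')\le q^2e^MN_i^2\,1_{\{N_i\le t_*\}} .
\]
The sum over $i$ is at most $q^2e^Mt_*N=(Nq)^2Mn^{-1/4}\to0$. So the laws of the data under $\Pi_q$ and under $\bmu=\boldsymbol0$ merge in total variation, which proves the first claim.

For the converse, use the preassigned version of Lemma \ref{unb} with $J=\lceil\log n\rceil$ and $s_0=\lfloor cT/J^2\rfloor$. For small $c$, Markov's inequality shows that the plan exceeds the budget with probability at most $(1-\beta)/2$. In that case retain $H_0$, and otherwise reject when $\hat Q<d_0^2/2$. We have $\Var\hat Q\le C(\|\bmu\|_2^2/s_0+1/s_0^2)$. Chebyshev's inequality gives level $\alpha$ and power $\beta$ once $s_0d_0^2$ is large enough. \qed

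\subsection{Theorem \ref{gap}(a)}
Put $R=n/(1+Td_0^2)$. Apply Lemma \ref{unb} with $J=\lceil\log(e+R)\rceil$ and $s_0=\lfloor c_1T/J\rfloor$. Choose $c_1$ so that the budget is exceeded with probability at most $(1-\beta)/2$; in that case stop and retain $H_0$. The hypotheses, with $C$ large, ensure that $s_0\ge1$ and $Td_0^2\ge1$. Since $J4^{-J}=O(e^{-J})$ and $ne^{-J}\le2Td_0^2$,
\[
\Var\hat Q\le C_\beta(\|\bmu\|_2^2+d_0^2)\,\delta_*^2 .
\]
Reject when $\hat Q<(d_0^2+d_1^2)/2$. If $\|\bmu\|_2>d_0$ or $\|\bmu\|_2\le d_1$, the mean of $\hat Q$ lies on the correct side of this threshold, at distance at least $\frac12\max(\|\bmu\|_2,d_0)(d_0-d_1)$. Chebyshev's inequality completes the proof. \qed

\subsection{Theorem \ref{gap}(b)}
Suppose that a test $\psi$ has level $\alpha$ and power $\beta$. Let $R$ be as above, and let $R_0$ be a large constant depending on $\alpha,\beta$.

\medskip\noindent{\bf Situation 1: $R\le R_0$.}
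Compare the constant vectors of norms $d_0$ and $d_1$; the level constraint extends to the first by continuity. For every design, the Kullback--Leibler divergence is at most $T(d_0-d_1)^2/2$. Pinsker's inequality gives $d_0-d_1\ge2(\beta-\alpha)/\sqrt T$, which exceeds $c\delta_*$ for small $c$.

\medskip\noindent{\bf Situation 2: $R>R_0$.}
Use \S\ref{A3} with $\Lambda=\frac14\log R$ and $M=1$, so that $t_*=T\sqrt R$. Define
\[
\sqrt{Nq_0}=\sqrt Td_0+1,\qquad\sqrt{Nq_1}=(\sqrt Td_1-1)_+ .
\]
For $q\le q_0$ we have $qt_*\le2/\sqrt R\le1/2$. Relative to $\bmu=\boldsymbol0$, the data under $\Pi_q$ have likelihood $\prod_i(1+qG_i)$, where $G_i=\int(\cE_h(N_i)-1)\,\nu(dh)$ is computed from arm $i$. The score in $q$ is a sum of terminal values $G_i/(1+qG_i)$ of orthogonal martingales. Writing $\E^{(i)}$ for expectation under $\Pi_q$ given $\mu_i=0$, the Fisher information is therefore
\[
I(q)=\sum_i\E^{(i)}\frac{G_i^2}{1+qG_i}.
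\]

Split $G_i=H_i(N_i)+G_i'$, where $G_i'=\int_{h^2N_i\ge1}\cE_h(N_i)\,\nu(dh)\ge0$. Since $1+qG_i\ge\max(1/2,qG_i')$,
\[
\frac{G_i^2}{1+qG_i}\le4H_i(N_i)^2+\frac{2G_i'}q .
\]
Both $G_i$ and $(H_i+\Gamma_i)(N_i)$ have mean zero under $\E^{(i)}$, so $\E^{(i)}G_i'=\E^{(i)}\Gamma_i(N_i)$. Also $\sum_i\E^{(i)}N_i\le2N$, because $\Pi_q(\mu_i=0)\ge1/2$. Lemma \ref{prior} now gives
\[
I(q)\le CN\Big(t_*+\frac1{q\Lambda}\Big)\le\frac{CN}{q\Lambda}\qquad(0<q\le q_0).
\]
The average power under $\Pi_q$ has derivative at most $\sqrt{I(q)}$ in absolute value. By \eqref{conc}, each of $\Pi_{q_0}(\|\bmu\|_2\le d_0)$ and $\Pi_{q_1}(\|\bmu\|_2>d_1)$ is at most $1/(2\Lambda)$. Integrating from $q_1$ to $q_0$,
\[
\beta-\alpha\le\frac1\Lambda+\frac{C\big(\sqrt T(d_0-d_1)+2\big)}{\sqrt\Lambda}.
\]
For $R_0$ large and $c$ small, this forces $d_0-d_1>c\delta_*$. \qed

\section{Proof of Theorem \ref{sym}}
Let $J=\lceil\log_4n\rceil$, $s_0=\lfloor cT/\log^3n\rfloor$, $s_j=4^js_0$ and $h_j=s_j^{-1/2}$. Let $r$ be an odd integer of order $\log n$, with a large implied constant. We first estimate the function $W_{\bmu}$ of \S\ref{A5}.

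\medskip\noindent{\bf Pilot bounds.}
For $i\le n$ and $0\le j\le J$, let $\underline\mu_{ij}$ be the median of $r$ averages of $s_j$ pulls of arm $i$, minus $2h_j$. These pulls are made only if the bound is needed below. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/(6n)$,
\[
\mu_i-4h_j\le\underline\mu_{ij}\le\mu_i\quad\text{for all }i,j .
\]
Condition on pilot values satisfying these inequalities. Let $F_i(u)$ be the first $j\le J$ with $\underline\mu_{ij}>u$, and $F_i(u)=\infty$ if there is none.

\medskip\noindent{\bf One repetition.}
Draw independent depths $D_i\le J$ with $\PP(D_i\ge j)=4^{-j}$ for $j\le J$. For $j\le D_i$, obtain $\underline\mu_{ij}$ and an average $Y_{ij}$ of $s_j$ fresh pulls. Define
\[
\widetilde W(u)=\sum_{i:\,F_i(u)\le D_i}4^{F_i(u)}\big(Y_{i,F_i(u)}-u\big).
\]
Arms with $\mu_i\le u$ contribute zero. For an arm with $\mu_i>u$ there are three cases.
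\begin{itemize}
\item If $F_i(u)=0$, its term has mean $\mu_i-u$ and variance at most $h_0^2$.
\item If $1\le F_i(u)=j\le J$, then $\mu_i-u\le8h_j$. Its term has mean $\mu_i-u$ and variance at most $65\cdot4^jh_j^2=65h_0^2$.
\item If $F_i(u)=\infty$, its term is zero and $\mu_i-u\le4h_J\le4h_0/\sqrt n$.
\end{itemize}
Adding the variance and the squared bias,
\begin{equation}\label{mse}
\E\big[(\widetilde W(u)-W_{\bmu}(u))^2\big]\le81h_0^2\,k_{\bmu}(u).
\end{equation}

\medskip\noindent{\bf Uniformity in $u$.}
The points $\underline\mu_{ij}$ and $\mu_i$ cut $\R$ into at most $n(J+2)+1$ right-open intervals. On each of them $k_{\bmu}$ is constant and $\widetilde W-W_{\bmu}$ is affine; on the two unbounded ones the latter is constant. Put $\eta=36h_0$. Apply \eqref{mse} and Chebyshev's inequality at the two endpoints, taking a limit at the open one. For each interval, the bound $|\widetilde W-W_{\bmu}|\le\eta\sqrt{k_{\bmu}}$ then holds throughout it with probability at least $7/8$.

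Let $\widehat W$ be the pointwise median of $r$ repetitions, which share the pilots and are otherwise independent. Hoeffding's inequality and a union bound over the intervals show that, with conditional probability at least $1-1/(6n)$,
\begin{equation}\label{feas}
|\widehat W(u)-W_{\bmu}(u)|\le\eta\sqrt{k_{\bmu}(u)}\quad\text{for all }u .
\end{equation}

\medskip\noindent{\bf Cost.}
The number of depths that reach level $j$, over all repetitions, is binomial with mean $nr4^{-j}\ge r/4$. By the Chernoff bound, with probability at least $1-1/(6n)$, it is at most twice its mean for every $j\le J$. On this event the number of pulls is at most
\[
\sum_{j=0}^J2nr4^{-j}(r+1)s_j\le Cns_0\log^3n\le N/2,
\]
provided $c$ is small. The allocation depends only on the depths, so it is preassigned. If it would exceed $N/2$, abandon it and set $\hat\bmu=\boldsymbol0$.

\medskip\noindent{\bf The estimator.}
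Spend the other half of the budget on the same construction with the observations negated. Let $\hat\bmu$ be a vector that satisfies \eqref{feas} in place of $\bmu$, and whose negative satisfies the corresponding inequalities for the second half. Take $\hat\bmu=\boldsymbol0$ if there is no such vector. With probability at least $1-1/n$, the vector $\bmu$ itself meets these constraints. Lemma \ref{order} then applies to $\hat\bmu$ and $\bmu$, and gives
\[
\sup_{f\in\mathcal F}|f(\hat\bmu)-f(\bmu)|\le24\eta\sqrt{1+\log n}\le\frac{C\log^2n}{\sqrt T}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{Proc. FOCS}, 2011.
\bibitem{Br} L. Breiman. First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp.}, vol.~II, part 2, 1967.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
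\bibitem{Ca} R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20, 2014.
\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 2010.
\bibitem{CLY} Z. Chen, R. Liu and J. Yao. Testing the deviation of a high-dimensional mean. arXiv:2603.14431, 2026.
\bibitem{CYZ} Z. Chen, X. Yan and G. Zhang. Strategic two-sample test via the two-armed bandit process. \emph{J. R. Stat. Soc. Ser. B} 85, 2023.
\bibitem{Ch} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{Da} B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.} 43, 1976.
\bibitem{Gi} M. B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.} 24, 2015.
\bibitem{Go} O. Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
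\bibitem{HCN} J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
\bibitem{LV} J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{Proc. SODA}, 2021.
\bibitem{Le} H. R. Lerche. \emph{Boundary Crossing of Brownian Motion}. Springer, 1986.
\bibitem{MXJ} A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{OV} Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
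\bibitem{RC} Replication counts for estimating a distribution of means. arXiv:2612.50815.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{Sh} L. A. Shepp. A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38, 1967.
\end{thebibliography}
\end{document}
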